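# The Number of Safety Violations Needed to Learn an Emergency Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many safety violations are needed to learn the emergency controller in the coupled-control model of Lin, Moothedath and Borkar. Their algorithm learns the max–min survival exponent asymptotically, and each of its training episodes ends in a violation. We ask for a deterministic policy whose worst-case failure rate is within a factor $C$ of the optimum, up to an arbitrarily small additive slack. With $S$ safe states and action sets $\mathcal U,\mathcal V$, the minimax number of violations is $|\mathcal U||\mathcal V|\,(C/(C-1))^S$, up to a factor $O(S\log(S|\mathcal U||\mathcal V|))$ for bounded $C$. The lower bound holds even if safe transitions and resets are free, and it remains exponential for randomized policies. The upper bound needs no free resets and is independent of the slack, the optimal failure rate, the mixing time and the smallest transition probability. Consequently, the best relative error after $T$ violations has order $T^{-1/S}$, and polynomially many violations suffice exactly when $C=\Omega(S/\log S)$. For the regular controller, no bound in terms of the model size exists.

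**Index Terms:** Safe reinforcement learning, risk-sensitive control, minimax lower bounds, Perron–Frobenius eigenvalue.

## I. Introduction

A controller that learns safety from experience must sometimes fail. Hours of uneventful operation may be cheap, while each collision is costly. The number of failures is then a more relevant measure of learning cost than the number of transitions.

Lin, Moothedath and Borkar [1] split the control of such a system in two. An emergency controller maximizes the exponential rate of staying in a safe set, against the worst regular controller. The regular controller minimizes an average cost under dynamics conditioned on safety. Their algorithm, Q-SCC, extends risk-sensitive Q-learning [2], and they prove that it converges under stability assumptions on the iterates. No rate is given. An episode of Q-SCC ends only when the state leaves the safe set, so its episode budget $T$ is exactly its number of violations.

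In this paper, we ask for the best finite-$T$ guarantee that any algorithm could have. Two effects compete. A nearly safe system has long episodes, so a single violation can pay for a great deal of data. However, the survival exponent is a Perron eigenvalue, and it can depend on transitions that are much rarer than the violations themselves. We show that the first effect removes all dependence on how rare failures are. The second imposes an exponential cost, whose base we identify exactly.

**Contributions:**

- *Lower bounds.* Approximating the optimal failure rate within a factor $C$ takes at least $\frac1{70}|\mathcal U||\mathcal V|((C/(C-1))^S-1)$ violations. The worst-case regular controller also prevents randomized emergency policies from avoiding an exponential cost.
- *A matching algorithm.* We attain the same exponential base in the episodic protocol of [1]. The main tool is a relative perturbation bound for the failure rate that allows rare transitions to be missed entirely.
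- *Regular control.* No finite number of violations suffices uniformly for the conditioned average cost, even with two safe states.

## II. Background and Related Work

### A. Background: Killed Markov Chains

A *Z-matrix* is a real square matrix with nonpositive off-diagonal entries. Write $r(A)$ for its smallest real eigenvalue and $\operatorname{spr}$ for the spectral radius. Matrix inequalities are entrywise.

A *generator* is an $S\times S$ Z-matrix with positive row sums. Its *rates* are $x_{ij}=-A_{ij}$ for $j\ne i$, together with the exit rates $x_{i0}=\sum_jA_{ij}$. Put $g_i(A)=(A^{-1})_{ii}$. This is the expected time that the chain started at $i$ spends at $i$ before exiting.

We use the following facts; see [3] for the first three.

**(F1)** On Z-matrices, $r$ is nondecreasing in every entry and does not decrease on passing to a principal submatrix. It has a nonnegative left eigenvector.

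**(F2)** If $s<r(A)$, then $(A-sI)^{-1}\ge0$. If also $F\ge0$ and $\operatorname{spr}((A-sI)^{-1}F)\le1$, then $r(A-F)\ge s$. If $r(A)>0$, then $r(A)=1/\operatorname{spr}(A^{-1})$, and $B^{-1}\le A^{-1}$ for every Z-matrix $B\ge A$.

**(F3)** A generator has $r(A)>0$ and $(A^{-1})_{ji}\le g_i(A)$. Hence, if $F\ge0$ has $i$th row sum at most $d/g_i(A)$ for all $i$, every row sum of $A^{-1}F$ is at most $Sd$.

**(F4)** The function $r$ is concave in the diagonal entries [4]. With the diagonal fixed, it is concave in the logarithms of the absolute values of the nonzero off-diagonal entries [5].

**(F5)** If two generators have rates $e^{-\eta}x\le y\le x$, their inverse entries and their values of $r$ agree within a factor $e^{S\eta}$; see [6]. Indeed, by the matrix-forest theorem, the determinant and the cofactors are homogeneous polynomials in the rates, of degrees $S$ and $S-1$, with nonnegative coefficients.

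### B. Related Work

Castellano, Min, Bazerque and Mallada [7] bound the exposure needed to identify actions that violate almost-sure safety. We also cover systems in which every policy eventually fails, so that failure rates must be compared. In finite-horizon risk-sensitive learning, lower bounds exponential in the product of risk parameter and horizon are known [8], [9]. Here there is no horizon, the one-step violation probability can be arbitrarily small, and safe samples are free. We know of no earlier minimax violation bound for the criterion of [1].

Our exploration builds on horizon-free reinforcement learning [10]–[12], which concerns bounded total rewards in episodes of fixed length. The closest work is that of Zhang, Ji and Du [11]. From it we take the target of sampling each action in proportion to its largest expected visit count. We also take the use of stationary policies planned on frequently observed transitions, a refinement of the known states of [13].

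The $S$th-root sensitivity of a Jordan block to a corner entry is classical [14], and it underlies our examples. The general Ostrowski–Elsner bound [14] gives an absolute eigenvalue error of order $n^{-1/(2S)}$ from $n$ samples per row. The relative bounds of [6] require every transition probability to be known to relative accuracy, which no fixed budget can ensure. Theorem IV.3 removes that requirement. Its extremal chain is an Erlang chain, as in the inequality of Aldous and Shepp [15].

## III. Problem Formulation

As in [1], the safe set is $\mathcal X_0=\{1,\dots,S\}$, and $\mathcal U,\mathcal V$ are the finite regular and emergency action sets. We merge the unsafe states into a state $0$. The kernel $p(j\mid i,u,v)$ is unknown. For stationary policies $\phi,\psi$, let $P^0_{\phi,\psi}$ be the transition matrix restricted to $\mathcal X_0$, and let $\Lambda_{\phi,\psi}$ be its spectral radius.

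**Assumption III.1** (the model assumption of [1]). Every $P^0_{\phi,\psi}$ is irreducible and aperiodic.

Define the *failure rate* and its optimum by
$$
r(\psi)=\max_\phi\,(1-\Lambda_{\phi,\psi}),\qquad r^\star=\min_\psi r(\psi),
$$
where both extrema are over deterministic stationary policies. The Collatz–Wielandt inequalities give $r^\star=1-\Lambda^\star$, where $\Lambda^\star$ is the Bellman–Perron eigenvalue of [1].

A *learner* chooses the initial state of each episode and both actions at each step, using its past observations and private randomness. An episode ends upon a *violation*, meaning a transition to $0$. The learner must stop almost surely, possibly in mid-episode, and output a stationary emergency policy.

**Definition III.2.** For $C>1$ and $\gamma>0$, a policy $\psi$ is *$(C,\gamma)$-safe* if $r(\psi)\le Cr^\star+\gamma$. The *violation complexity* is
$$
N(C)=\sup_{\gamma>0}\ \inf_{\text{learners}}\ \sup_{\text{models}}\ \mathbb E[\text{number of violations}].
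$$
The models are those of the given size that satisfy Assumption III.1. The learners are those that, on every such model, output a deterministic $(C,\gamma)$-safe policy with probability at least $9/10$. Allowing randomized stationary outputs defines $N_{\rm rand}(C)\le N(C)$.

The slack $\gamma$ is needed because finite data cannot distinguish a zero failure rate from a tiny one. The supremum ensures that upper bounds do not deteriorate as $\gamma\to0$. Our lower bounds also apply to factor-$C$ approximation of the exponent $-\log\Lambda^\star$, because $1-\Lambda^C\le C(1-\Lambda)$.

Throughout, $\theta=1-1/C$ and $\mathcal Z=\mathcal X_0\times\mathcal U\times\mathcal V$. The letter $K$ denotes absolute constants, which may change between occurrences and are not optimized.

## IV. Main Results: Violation Complexity of Coupled Control

We state the theorems and sketch the arguments here. The Appendix contains the full proofs.

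### A. Lower Bounds for Emergency Control

**Theorem IV.1.** For $S\ge2$, $|\mathcal V|\ge2$ and $C>1$,
$$
N(C)\ge\frac{|\mathcal U||\mathcal V|}{70}\left[\Big(\frac C{C-1}\Big)^S-1\right].
$$

**Theorem IV.2.** Let $S\ge2$, $C>1$ and $k=\min(|\mathcal U|,|\mathcal V|)\ge2$. For every integer $1\le m\le S$,
$$
N_{\rm rand}(C)\ge\frac15\Big(\frac{C-\kappa}{C-1}\Big)^{S-m+1},\qquad \kappa=\Big(\frac{3}{2k^m}\Big)^{1/S}.
$$

Both bounds hold for learners that may reset to any state at any time for free. They also hold when the one-step violation probability is at most any prescribed $\sigma>0$.

Taking $m=\lceil S/2\rceil+1$ in Theorem IV.2 gives
$$
N_{\rm rand}(C)\ge\tfrac15\Big(1+\frac1{4(C-1)}\Big)^{\lfloor S/2\rfloor}.\tag{1}
$$
Taking $m=\lceil S/\sqrt{\log k}\rceil$ gives an exponential base that tends to $C/(C-1)$ as $k\to\infty$.

Q-SCC completes its $T$ episodes almost surely on our examples. Thus, if $T$ is below the bound of Theorem IV.1, there is a model on which its emergency policy has $r(\psi)>Cr^\star$ with probability greater than $1/10$. This holds for every choice of step sizes and margin.

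**Proof Sketch:** The chain moves through $1,\dots,S$ and then exits. One hidden emergency action recovers to state $1$ with probability about $\theta^S$. That rare event divides the failure rate by $C$. A randomized policy can hedge a single hidden choice cheaply, so for Theorem IV.2 we hide $m$ choices and let the regular controller test each of them. The losses from hedging then multiply.

### B. A Matching Algorithm

An *edge* is a pair $e=(z,j)$ with $z=(i,u,v)\in\mathcal Z$ and $j\in\{0,\dots,S\}\setminus\{i\}$. Its probability is $p_e=p(j\mid z)$. We identify a deterministic policy pair with a set $\pi\subset\mathcal Z$ containing one triple per state.

Put $\gamma_0=\gamma/C$. For a nonnegative array $x$ on edges, let $A^\pi(x)$ be the generator whose rates are the entries of $x$ selected by $\pi$, with $\gamma_0$ added to every exit rate. Then
$$
A^\pi(p)=(1+\gamma_0)I-P^0_\pi,\qquad r(A^\pi(p))=1-\Lambda_\pi+\gamma_0.\tag{2}
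$$

Fix $\delta\in(0,1/2)$. With $c$ from Theorem IV.3 below and sufficiently large constants $K$, set
$$
q=c\min(S^{-6},\theta^S/C^2),\quad \ell=K\log(|\mathcal Z|/\delta),\quad M=\lceil2^{11}S^{5/2}\ell\rceil,\quad R=2\lceil K\ell/q\rceil.
$$
Let $n_z$ count the recorded plays of $z$, and let $m_e$ count the recorded traversals of $e$. We use the lower confidence estimate
$$
\hat p_e=\min\{y\ge0:\ m_e\le n_zy+\omega(n_zy)\},\qquad \omega(t)=\ell^{2/5}\max(t,\ell)^{3/5}.
$$
An edge is *known* once $m_e\ge M$. Write $x^{\rm kn}$ for $x$ with its unknown entries set to zero.

**Algorithm 1.** Perform $R$ rounds. In each round, *probe* every $z=(i,u,v)\in\mathcal Z$ by repeating the following *excursion* until one fails.

1. If the state is not $i$, play a fixed action pair, without recording, until the state is $i$. After a violation, restart at $i$.
2. Choose $\pi\ni z$ maximizing $g_i(A^\pi(\hat p^{\rm kn}))$.
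3. Follow $\pi$ and record each step. After each step, apply the first applicable rule:
   - if the step used a previously unknown edge, the excursion ends without failing;
   - if the step was a violation, the excursion fails;
   - if an independent coin of bias $\gamma_0/(1+\gamma_0)$ shows heads, the excursion fails;
   - if the state is $i$, the excursion ends without failing.

Finally, output a deterministic $\psi$ minimizing $\max_\phi r(A^{(\phi,\psi)}(\hat p))$.

### C. Accuracy of the Perron–Frobenius Estimates

**Theorem IV.3.** There is an absolute constant $c\in(0,1]$ with the following property. Let $S\ge3$, $C>1$ and $0<q\le c\min(S^{-6},\theta^S/C^2)$. There is $\alpha=\alpha(S,q)>0$ such that, whenever generators $A,B$ have rates $x,y$ with
$$
0\le x_{ij}-y_{ij}\le\tfrac1{10}\big(q/g_i(A)\big)^{2/5}x_{ij}^{3/5}\quad\text{for all }i,j,\tag{3}
$$
we have $\alpha\,r(A)\le r(B)\le C\alpha\,r(A)$.

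**Theorem IV.4.** Let $S\ge3$, $C>1$ and $\gamma>0$. Under Assumption III.1, Algorithm 1 stops almost surely and outputs a $(C,\gamma)$-safe policy with probability at least $1-\delta$. Its number of violations never exceeds
$$
K\,S|\mathcal U||\mathcal V|\,\log\frac{S|\mathcal U||\mathcal V|}{\delta}\,\left[S^6+C^2\Big(\frac C{C-1}\Big)^S\right].
$$

**Proof Sketch:** A probe costs about two violations. After polynomially many rounds, it also collects, with constant probability, a constant fraction of the largest expected number of plays of its triple. The resulting estimates satisfy (3) for all policy pairs at once. For Theorem IV.3, we first bound the effect of unobserved transitions with the exact exponential base. A convexity argument over all probability scales then shows that the errors in observed transitions cost only a constant factor in $q$.

For $1<C\le S$, Theorems IV.1 and IV.4 give, with fixed action sets,
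$$
\log N(C)=S\log\frac C{C-1}+O(\log S).
$$
Together with (1), the case $m=1$ of Theorem IV.2 and monotonicity in $C$, the theorems yield the following.

**Corollary IV.5.** Fix action sets with at least two elements each.

1. For every $C>1$, $N(C)^{1/S}\to C/(C-1)$ as $S\to\infty$.
2. For every $S\ge3$, both $N(1+\varepsilon)$ and $N_{\rm rand}(1+\varepsilon)$ are $\Theta(\varepsilon^{-S})$ as $\varepsilon\to0$.
3. Each of $N(C)$ and $N_{\rm rand}(C)$ is polynomially bounded in $S$ if and only if $C=\Omega(S/\log S)$.
4. If $\log S=o(\log T)$ and $\log T=o(S)$, then $\inf\{C:N(C)\le T\}=(1+o(1))S/\log T$.

**Remark IV.6.** For $1<C\le2$, our two bounds on $N(C)$ differ by $O(S\log|\mathcal Z|)$, uniformly in $C$. We leave open this factor, and the exact base for randomized outputs with fixed action sets. Theorem IV.4 bounds violations only; it does not bound computation or the number of safe steps.

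### D. Lower Bound for Regular Control

In [1], a regular policy $\phi$ is evaluated by its average cost under the twisted kernel $p(j\mid i,\phi(i))\,e(j)/(\Lambda e(i))$. Here $(\Lambda,e)$ is either the Perron pair of $P^0_\phi$ or, in Q-SCC, that of the constant action $\phi(i)$. Neither version admits an analogue of Theorem IV.4.

**Theorem IV.7.** Let $S=2$, $|\mathcal U|=2$ and $|\mathcal V|=1$, with cost $0$ at state $1$ and cost $1$ at state $2$. For either version, suppose that a learner outputs a $1/3$-optimal deterministic regular policy with probability at least $9/10$ on every model. Then its expected number of violations is unbounded over models.

## V. Numerical Illustration

The table evaluates Theorem IV.1, rounded down, at the model sizes of the two experiments in [1], where $|\mathcal U|=4$ and $|\mathcal V|=2$.

| $S$ | $C$ | Violations necessary |
|---|---|---|
| 22 | 2 | $4\cdot10^{5}$ |
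| 22 | 1.1 | $9\cdot10^{21}$ |
| 169 | 10 | $6\cdot10^{6}$ |
| 169 | 2 | $8\cdot10^{49}$ |

These figures concern the worst models of those sizes, and do not apply to the two environments themselves. They show that a practical finite-budget guarantee requires more than Assumption III.1.

## Appendix

### A. Proving the lower bounds for emergency control

Both proofs use one family of models, with parameters $\sigma,\rho,\zeta\in(0,1)$. Some triples are designated *tests*, including all triples at state $S$. Some tests are designated *defective*.

From $(i,u,v)$, the chain jumps to a uniform safe state with probability $\zeta$. Otherwise it stays at $i$ with probability $1-\sigma$, and the triple *fires* with probability $\sigma$. On firing:

- a triple that is not a test moves to $i+1$;
- a nondefective test *recovers* to state $1$ with probability $\rho^i$, and otherwise causes a violation;
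- a defective test causes a violation.

All safe transition probabilities are positive, so Assumption III.1 holds. The one-step violation probability is at most $\sigma$.

We compute failure rates at $\zeta=0$. Suppose a deterministic $\psi$ meets no defective test, whatever $\phi$ does. Then $(\rho^i)_{i\le S}$ is a positive eigenvector of every $P^0_{\phi,\psi}$, with eigenvalue $1-\sigma+\sigma\rho$. Hence
$$
r^\star\le r(\psi)=\sigma(1-\rho).\tag{4}
$$
Failure rates are continuous in $\zeta$, uniformly over the compact set of randomized policies and the finitely many designations. The strict gaps below therefore persist for sufficiently small $\zeta,\gamma>0$.

We couple runs on different models by using the same learner randomness and the same coins for jumps, firings and recoveries. This coupling is unaffected by free resets.

*Proof of Theorem IV.1:* Fix $\rho\in(\theta,1)$, and let only the triples at $S$ be tests. Draw $d=(d_v)_{v\in\mathcal V}$ uniformly from $\mathcal U^{\mathcal V}$. In the reference model $\mathcal M_d$, the defective tests are $(S,d_v,v)$ for $v\in\mathcal V$. The model $\mathcal M_{d,v}$ is the same except that $(S,d_v,v)$ is not defective. It does not depend on $d_v$.

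In $\mathcal M_{d,v}$, the choice $\psi(S)=v$ gives (4). Against any other choice, the regular controller can select a defective test. The safe kernel is then triangular with diagonal $1-\sigma$, so $r(\psi)\ge\sigma>C\sigma(1-\rho)$. Thus an admissible learner outputs $\psi(S)=v$ with probability at least $9/10$.

In the reference run, let $\hat v$ be the output action at $S$. Let $Y_v$ count that run's violations in *column* $v$, meaning at triples $(S,\cdot,v)$. Set $x=|\mathcal U|(\rho^{-S}-1)/10$ and $b=\lfloor x\rfloor$. We claim that
$$
\Pr(Y_v\le b,\ \hat v\ne v)\le1/5.\tag{5}
$$
The runs on $\mathcal M_d$ and $\mathcal M_{d,v}$ agree until $(S,d_v,v)$ recovers in the latter, at which time the former has a violation in column $v$. If they never separate, $\hat v\ne v$ is an error on $\mathcal M_{d,v}$. This has probability at most $1/10$.

If they separate and $Y_v\le b$, that recovery is preceded by at most $b-1$ violations in column $v$. In $\mathcal M_{d,v}$, the expected number of column-$v$ recoveries preceded by at most $b-1$ such violations is at most $b/(\rho^{-S}-1)\le|\mathcal U|/10$. This run is independent of $d_v$. So one of these recoveries uses $d_v$ with probability at most $1/10$, which proves (5).

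At least $|\mathcal V|-1$ actions $v$ have $\Pr(\hat v\ne v)\ge1/2$. For each of them, (5) gives $\Pr(Y_v>x)\ge3/10$. Therefore
$$
\mathbb E\sum_vY_v\ge\tfrac3{10}(|\mathcal V|-1)x\ge\tfrac1{70}|\mathcal U||\mathcal V|(\rho^{-S}-1).
$$
Some fixed $d$ attains this average. Let $\rho\downarrow\theta$. ∎

*Proof of Theorem IV.2:* Note that $\kappa<1$, and fix $\rho\in((C-1)/(C-\kappa),1)$. Label both action sets by initial segments of the positive integers. Let $(i,u,v)$ be a test unless $i<S$ and $u=v$.

Call the last $m$ states *hidden*. At hidden states, draw $v_i^\star$ independently and uniformly from $\{1,\dots,k\}$. Elsewhere put $v_i^\star=1$. A test $(i,u,v)$ is defective exactly when $v\ne v_i^\star$. The policy $v^\star$ gives (4).

For a randomized $\psi$, put $\Pi=\prod_{i>S-m}\psi(v_i^\star\mid i)$. Against $\phi(i)=v_i^\star$, every emergency action other than $v_i^\star$ gives a defective test. The safe kernel is therefore $(1-\sigma)I$ plus $\sigma$ times a weighted $S$-cycle, whose weights have product at most $\rho^S\Pi$. If $\Pi\le\frac32k^{-m}$, then
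$$
r(\psi)\ge\sigma(1-\rho\kappa)>C\sigma(1-\rho),
$$
and $\psi$ is not $(C,\gamma)$-safe.

In the reference model, make every test at a hidden state defective. The reference output is independent of $v^\star$, so it has $\mathbb E\Pi\le k^{-m}$. By Markov's inequality, it has $\Pi\le\frac32k^{-m}$ with probability at least $1/3$.

Let $Y$ count the reference violations. The two runs can separate only when a test at a hidden state fires and its recovery coin succeeds. Each such firing is a reference violation, and its independent coin succeeds with probability at most $\rho^{S-m+1}$. Consequently
$$
\tfrac1{10}\ge\tfrac13-\rho^{S-m+1}\,\mathbb EY.
$$
Rearrange and let $\rho\downarrow(C-1)/(C-\kappa)$. ∎

### B. Proving the perturbation bound

**Lemma A.1.** Let $A$ be a generator and $\vartheta\in(0,1]$. Suppose $0\le F_{ij}\le t/g_i(A)$ for all $i,j$, where
$$
t\le\vartheta^S\max\{S^{-2},(1-\vartheta)^2/2\}.
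$$
Then $r(A-F)\ge(1-\vartheta)r(A)$.

*Proof:* Put $r=r(A)$, $s=(1-\vartheta)r$ and $G=(A-sI)^{-1}$. Define $h=GA\mathbf 1=\mathbf 1+sG\mathbf 1\ge\mathbf 1$, and order the states so that $h_1\le\dots\le h_S$.

First we show that
$$
h_{m+1}\le h_m/\vartheta\qquad(1\le m<S).\tag{6}
$$
Let $J=\{m+1,\dots,S\}$ and $f=h-h_m\mathbf 1$. Then $Af=sh+(1-h_m)A\mathbf 1\le sh$. Since $f\le0$ outside $J$, the principal submatrix $A_J$ satisfies $A_Jf_J\le sh_J$. By (F1), it has a nonnegative left eigenvector $l$ with eigenvalue at least $r$. As $f_J\ge0$, we get $r\,l^\top f_J\le s\,l^\top h_J$. Some $i\in J$ therefore has $r(h_i-h_m)\le sh_i$, that is, $\vartheta h_i\le h_m$. This proves (6).

Second, $\operatorname{diag}(h)^{-1}(A-sI)\operatorname{diag}(h)$ is a generator. Applying (F3) to it and using (6) gives
$$
G_{ji}\le G_{ii}\,h_j/h_i\le G_{ii}\,\vartheta^{-|i-j|}.
$$

Third, let $A'$ be $A$ with row and column $i$ deleted. The Schur complement formula gives, for $0\le s'<r$,
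$$
1/((A-s'I)^{-1})_{ii}=A_{ii}-s'-a^\top(A'-s'I)^{-1}a'
$$
with vectors $a,a'\ge0$. This function of $s'$ is positive. It is also concave, because $(A'-s'I)^{-3}\ge0$. Its value at $s$ is thus at least $1-s/r=\vartheta$ times its value at $0$. Hence $G_{ii}\le g_i(A)/\vartheta$.

Finally, bound $F$ by the rank-one matrix with entries $t/g_i(A)$. At most $2(n+1)$ pairs $(i,j)$ have $|i-j|=S-1-n$, so
$$
\operatorname{spr}(GF)\le t\sum_{i,j}\frac{G_{ji}}{g_i(A)}\le\frac t\vartheta\sum_{i,j}\vartheta^{-|i-j|}\le t\,\vartheta^{-S}\min\Big\{S^2,\frac2{(1-\vartheta)^2}\Big\}\le1.
$$
Now apply (F2). ∎

*Proof of Theorem IV.3:* Write $g_i=g_i(A)$ and set
$$
\tau=\log(1/q),\qquad\tau'=\tau-2\log S,\qquad\beta=\frac{q^{1/S}}{\min(S,\tau)},\qquad\varepsilon=S^2q^{2/5}.
$$
Since $q\le S^{-6}$, we have $\tau'\ge2\tau/3>3$. Moreover,
$$
\beta\le1/\tau,\qquad\varepsilon\le K\beta.\tag{7}
$$
The first inequality uses $te^{-t}\le1$. For the second, $\varepsilon/\beta\le S^2\tau q^{2/5-1/S}$. This is at most $900\tau q^{1/15}$ for $3\le S\le30$, and at most $\tau q^{1/30}$ for $S>30$. Both are bounded. In particular, $\beta$ and $\varepsilon$ are uniformly small when $c$ is small.

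Give each rate the weight $\mu_{ij}=g_ix_{ij}$, and put $k_0=\lfloor\tau'\rfloor-1$. A rate has *level* $0$ if $\mu_{ij}\le q$. It has level $k\in\{1,\dots,k_0\}$ if $e^{k-1}q<\mu_{ij}\le e^kq$. Rates with a level are *light*, and satisfy $\mu_{ij}\le1$. The others are *heavy*, and satisfy $\mu_{ij}>e^{-2}S^{-2}$. By (3),
$$
\log(x_{ij}/y_{ij})\le\tfrac15(q/\mu_{ij})^{2/5}\quad\text{whenever }\mu_{ij}>q.\tag{8}
$$

Define three matrices by changing only off-diagonal entries:

- $A_1$ is $A$ with the level-$0$ entries set to zero;
- $A_2$ is $A_1$ with the entries of levels $1,\dots,k_0$ replaced by $-y_{ij}$;
- $A_3$ is $A$ with all light entries replaced by $-y_{ij}$.

Each is a generator that is entrywise at least $A$. By (F2), each has $g_i(\cdot)\le g_i$. Also $A\le A_3\le A_2$.

*Step 1: From $A_3$ to $B$.* Let $A_4$ have rates $y$ on the light pairs and $x$ on the heavy pairs. Then $A_4=A_3-\Delta$ with $\Delta$ diagonal, and (3) gives $0\le\Delta_{ii}\le Sq^{2/5}/g_i$. By (F3) and (F2), $r(A_3-\Delta/\varepsilon)\ge0$. Concavity in the diagonal and (F1) give
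$$
(1-\varepsilon)r(A_3)\le r(A_4)\le r(A_3).
$$
The rates of $A_4$ and $B$ differ only on heavy pairs, where (8) bounds the logarithmic ratio by $\varepsilon/S$. By (F5) and (F1),
$$
e^{-\varepsilon}(1-\varepsilon)\,r(A)\le r(B)\le e^{\varepsilon}r(A_2).\tag{9}
$$

*Step 2: From $A_2$ to $A_1$.* For $1\le k\le k_0$, put
$$
\xi_k=\tfrac15e^{-2(k-1)/5},\qquad L_k=\min(S,\tau'-k),\qquad a_k=\xi_k/L_k.
$$
Since $\tau'-k\ge1$, we have $L_k\ge\min(S,\tau')/(k+1)\ge3/(k+1)$. As $\sum_{k\ge1}(k+1)e^{-2(k-1)/5}<13$, it follows that $\sum_ka_k<1$.

Obtain $A^{(k)}$ from $A_2$ by multiplying its level-$k$ off-diagonal entries by $e^{L_k}$. Apply Lemma A.1 to $A_2$ with $t=e^{L_k+k}q$, for which $S^2t=e^{L_k+k-\tau'}\le1$. It gives
$$
r(A^{(k)})\ge(1-\vartheta_k)r(A_2),\qquad\vartheta_k=(S^2t)^{1/S}\le3e^{1+k/3}q^{1/S}.
$$
Take the entrywise geometric mean of the off-diagonal magnitudes of the $A^{(k)}$, with weights $a_k$, and of $A_2$, with the remaining weight. Keep the common diagonal. At level $k$ the resulting magnitudes are $e^{\xi_k}y_{ij}\ge x_{ij}$, by (8). The resulting Z-matrix is therefore at most $A_1$. By (F1) and (F4),
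$$
r(A_1)\ge\Big(1-\sum_ka_k\vartheta_k\Big)r(A_2)\ge(1-K\beta)\,r(A_2).\tag{10}
$$
The last inequality uses the lower bound on $L_k$, $\tau'\ge2\tau/3$ and $\sum_k(k+1)e^{k/3-2k/5}<\infty$.

By (7), (9) and (10), there are absolute constants $c_0\in(0,1]$ and $K_0$ such that, for $c\le c_0$,
$$
e^{-K_0\beta}r(A)\le r(B)\le e^{K_0\beta}r(A_1).\tag{11}
$$

*Step 3: From $A_1$ to $A$.* Choose $c=\min(c_0,e^{-2K_0}/2)$ and $\vartheta=\theta e^{-2K_0/S}$. Since $1-\vartheta\ge1/C$, we have $q\le\vartheta^S(1-\vartheta)^2/2$. Lemma A.1 applied to $A_1$ with $t=q$ gives $r(A)\ge(1-\vartheta)r(A_1)$. Furthermore,
$$
\log\frac{1-\vartheta}{1-\theta}\ge\frac{\theta-\vartheta}{1-\vartheta}\ge\frac{2K_0\vartheta}{S(1-\vartheta)}\ge2K_0\beta,
$$
because $\vartheta\ge q^{1/S}$ and $S(1-q^{1/S})\le\min(S,\tau)$. Thus $r(A_1)\le Ce^{-2K_0\beta}r(A)$. Substituting in (11) proves the theorem with $\alpha=e^{-K_0\beta}$. ∎

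### C. Proving the upper bound

**Lemma A.2.** With probability at least $1-\delta/2$, at all times and for all edges $e=(z,j)$,
$$
|m_e-n_zp_e|\le\omega(n_zp_e).\tag{12}
$$
Whenever (12) holds and $n_z\ge1$,
$$
0\le p_e-\hat p_e\le2(\ell/n_z)^{2/5}p_e^{3/5},\tag{13}
$$
and every known edge has $\hat p_e\ge e^{-1/(4S)}p_e$.

*Proof:* The successive recorded outcomes of $z$ are i.i.d. Freedman's inequality [16] states that a martingale with increments bounded by $1$ and total conditional variance at most $V$ ever reaches absolute value $b$ with probability at most $2\exp(-b^2/(2V+2b/3))$.

Split the sample sizes $n$ into the block $np_e\le\ell$, indexed by $k=0$, and the blocks $2^{k-1}\ell<np_e\le2^k\ell$ for $k\ge1$. On block $k$, take $V=2^k\ell$ and $b=2^{3(k-1)/5}\ell\le\omega(np_e)$. Then (12) fails on this block with probability at most $2\exp(-2^{k/5}\ell/7)$. Summing over $k$ and the $S|\mathcal Z|$ edges proves the first claim.

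Under (12), the definition of $\hat p_e$ gives $\hat p_e\le p_e$ and $n_z(p_e-\hat p_e)\le2\omega(n_zp_e)$. This is (13) when $n_zp_e\ge\ell$. Otherwise (13) follows from $\hat p_e\ge0$. For a known edge, (12) forces $n_zp_e\ge M/2$, and (13) then gives $\hat p_e\ge(1-1/(8S))p_e$. ∎

For $z=(i,u,v)$, define $W_z=\max_{\pi\ni z}g_i(A^\pi(p))$.

**Lemma A.3.** Algorithm 1 stops almost surely, after at most $|\mathcal Z|(2R+SM)$ violations. With probability at least $1-\delta$, (12) always holds and the final counts satisfy $n_z\ge RW_z/128$ for all $z$.

*Proof:* Step 1 terminates by irreducibility. Each edge is traversed in Step 3 at most $M$ times while unknown. Every other recorded step ends its probe with probability at least $\gamma_0/(1+\gamma_0)$, so the algorithm stops.

A probe costs at most one violation for its initial move and one for its final failure. Each unknown traversal costs at most one more, either by itself or in the move back to $i$. This gives the violation bound.

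*Failure probability of an excursion.* Suppose an excursion for $z=(i,u,v)$ starts while (12) holds. We claim that
$$
\Pr(\text{it fails}\mid\text{past})\le2/g_i(A^\pi(p^{\rm kn}))\quad\text{for every }\pi\ni z.\tag{14}
$$
Let $\pi'$ be the chosen policy. Consider its chain with unknown edges replaced by self-loops, killed by violations and by the coin. Its expected number of visits to $i$, starting from $i$, is $(1+\gamma_0)g_i(A^{\pi'}(p^{\rm kn}))$. Its probability of never returning is the reciprocal of this number.

Every failing path of the excursion is a nonreturning path of this chain, with at least the same probability. So the excursion fails with probability at most $1/g_i(A^{\pi'}(p^{\rm kn}))$. By Lemma A.2 and (F5), replacing $p^{\rm kn}$ by $\hat p^{\rm kn}$ changes each $g_i$ by a factor of at most $e^{1/4}$. The choice of $\pi'$ now gives (14), since $e^{1/2}<2$.

*Two kinds of rounds.* Fix $z=(i,u,v)$ and a policy $\pi\ni z$ attaining $W_z$. A *discovery* is a recorded traversal of an unknown edge out of a triple of $\pi$. There are at most $S^2M$ discoveries. A round becomes *marked* as soon as it contains a discovery, or (12) has failed at some time so far.

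At the start of a round, put $\bar A=A^\pi(p^{\rm kn})$. Let $\nu_j$ be the total probability of unknown edges out of the triple of $\pi$ at state $j$. These quantities do not change while the round is unmarked. Call the round *early* if $\nu_jg_j(\bar A)>1/(2S)$ for some $j$, and *late* otherwise. The probabilities in the next two paragraphs are conditional on the history before the round.

In an early round, consider the probe of the triple of $\pi$ at such a state $j$. Let $E$ be the expected number of its excursions that start while the round is unmarked. Each of them begins with a discovery with probability $\nu_j$, so $\Pr(\text{marked})\ge\nu_jE$. By (14), each fails with probability at most $4S\nu_j$. If the round ends unmarked, one of them has failed, so $\Pr(\text{unmarked})\le4S\nu_jE$. Hence the round is marked with probability at least $1/(4S+1)\ge1/(5S)$.

In a late round, let $F$ contain the probabilities of the unknown edges of $\pi$ between safe states. Then $A^\pi(p)\ge\bar A-F$, and by (F3) the row sums of $\bar A^{-1}F$ are at most $1/2$. Thus
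$$
A^\pi(p)^{-1}\le\sum_{n\ge0}(\bar A^{-1}F)^n\bar A^{-1},
$$
and (F3) gives $W_z\le2g_i(\bar A)$. By (14), each excursion for $z$ that starts while the round is unmarked fails with probability at most $4/W_z$. By a union bound, with probability at least $1/2$ the round is *productive*: either it is marked, or the probe of $z$ has at least $W_z/8$ excursions.

*Counting rounds.* The choice of $R$ ensures $R\ge40S^3M$. Apply the Chernoff bound for adapted Bernoulli trials to the first $R/2$ rounds of each kind. Outside an event of probability at most $e^{-R/(80S)}+e^{-R/32}\le2e^{-\ell}$, both of the following hold:

- if there are at least $R/2$ early rounds, at least $R/(20S)>S^2M$ rounds are marked;
- if there are at least $R/2$ late rounds, at least $R/8$ rounds are productive.

If (12) always holds, at most $S^2M$ rounds are marked. So there are at least $R/2$ late rounds, and at least $R/8-S^2M\ge R/16$ probes of $z$ have at least $W_z/8$ excursions. Each of these excursions plays $z$, so $n_z\ge RW_z/128$. A union bound over $z$ and Lemma A.2 finish the proof. ∎

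*Proof of Theorem IV.4:* The violation bound follows from Lemma A.3 and the values of $R$ and $M$. On the event of that lemma, (13) gives, for every $\pi$, every $z\in\pi$ at state $i$ and every edge $e$ out of $z$,
$$
0\le p_e-\hat p_e\le2\Big(\frac{128\,\ell}{R\,g_i(A^\pi(p))}\Big)^{2/5}p_e^{3/5}.
$$
For $R\ge128\cdot20^{5/2}\ell/q$, this implies (3) for $A=A^\pi(p)$ and $B=A^\pi(\hat p)$. Indeed, adding $\gamma_0$ to both exit rates only enlarges the right side of (3).

Theorem IV.3 therefore applies to every $\pi$ with the same $\alpha$. Write $\hat r(\psi)=\max_\phi r(A^{(\phi,\psi)}(\hat p))$. Let $\hat\psi$ be the output and $\psi^\star$ an optimal policy. By (2),
$$
\alpha\,(r(\hat\psi)+\gamma_0)\le\hat r(\hat\psi)\le\hat r(\psi^\star)\le C\alpha\,(r^\star+\gamma_0).
$$
Since $C\gamma_0=\gamma$, the output is $(C,\gamma)$-safe. ∎

### D. Proving the lower bound for regular control

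*Proof of Theorem IV.7:* Let $\mathcal U=\{-1,1\}$ and $0<\eta\le1/8$. For a hidden sign $b$, set
$$
P^0_u=\begin{pmatrix}\frac12+bu\eta&\eta/2\\ \eta/2&\frac12-bu\eta\end{pmatrix}.
$$
The two versions of the objective coincide on constant policies. For $u=b$, the Perron vector is $(1,t)$ with $t=\sqrt5-2$. The matrix is symmetric, so the twisted chain has stationary law proportional to $(1,t^2)$. Thus $\phi\equiv b$ costs less than $1/10$, and likewise $\phi\equiv-b$ costs more than $9/10$.

For a nonconstant policy, both twisted kernels are invariant under exchanging the states, so the cost is $1/2$. A $1/3$-optimal policy therefore identifies $b$.

The one-step relative entropy between the two models is at most their $\chi^2$-divergence, which is at most $32\eta^2$. By the chain rule and data processing [17, Lemma 1], the expected number of steps times $32\eta^2$ is at least the relative entropy between Bernoulli laws of means $9/10$ and $1/10$. The latter exceeds $1$. Each step is a violation with probability at least $1/4$, so the expected number of violations is at least $1/(128\eta^2)$. Let $\eta\to0$. ∎
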